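# Limit Laws beyond Gaussian Universality in Random Matrix Product States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Single-site and fully supported Pauli outputs of Haar-random matrix product states become Gaussian at modest bond dimension. Here we determine how far this extends to general traceless observables with a delocalized spectrum. We work on a ring of $n\to\infty$ sites, with fixed physical dimension $d=2^t$ and bond dimension $D\to\infty$. For $D\gg d^{n/4}$, all such standardized outputs are asymptotically Gaussian. When $D/d^{n/2r}$ diverges subexponentially, with $r>1$, the possible limits are exactly the weak limits of standardized multilinear Gaussian polynomials whose interaction graph has circular chromatic number below $r$. Every rational $r\ge2$ is a threshold: an explicit law occurs for $D\ll d^{n/2r}$ and cannot occur for $D\gg d^{n/2r}$. The obstruction bounds the asymmetry of the two tails by a Lovász theta number. Finally, every centered law of variance at most one occurs if and only if $\log D=o(n)$. All our examples use diagonal observables with entries $\pm1$.

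---

Gaussian-process (GP) limits reduce a randomly initialized learning model to a covariance kernel. They hold for wide neural networks [1] and for Haar-random quantum circuits [2]. For a Haar-random state, one spectral property decides the matter: a traceless observable has a Gaussian output when no eigenvalue carries a finite fraction of its squared Frobenius norm. It is natural to ask how much entanglement a structured state needs before this rule applies, and what replaces it otherwise.

Random matrix product states (MPS) make the question precise [3,4]. Wang, Liu and Yu [5] obtained large-$D$ GP limits for single-site observables and, when $D\gg n$, for combinations of finitely many anticommuting Pauli strings of full support. They showed that the spectral rule fails at fixed $D$ and large $d$, and they left intermediate supports open. Related work describes the overlap distribution [6], the covariance of Pauli outputs [7], and the correlation scale $\log D^2$ [8]. To our knowledge, the limit laws of general observables have not been classified.

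Here we classify them. Extending Ref. [5] to all delocalized observables requires exponentially large $D$. As $D$ decreases, new laws appear at $D=d^{\alpha n}$ for every rational $\alpha\in(0,1/4]$. The proof rests on an invariance principle for arbitrary, possibly highly entangled, observables. It turns the question into one about coloring graphs with points of a circle.

*Table I. Examples from Theorem 2. Each standardized law is attainable well below its threshold and unattainable well above it.*

| $r$ | Law | Threshold for $D$ | Tail asymmetry |
|---|---|---|---|
| $2$ | $g_1g_2$ | $d^{n/4}$ | $1$ |
| $7/3$ | $g_1g_2+g_2g_3+\dots+g_7g_1$ | $d^{3n/14}$ | $1/\cos(\pi/7)$ |
| $5/2$ | $g_1g_2+g_2g_3+\dots+g_5g_1$ | $d^{n/5}$ | $\sqrt5-1$ |
| integer $p\ge2$ | $\sum_{i<j\le p}g_ig_j$ | $d^{n/2p}$ | $p-1$ |

*The framework.—* We use the ensemble of Ref. [5]:
$$|\psi\rangle=\sum_{j_1,\dots,j_n}\operatorname{tr}\big[A^{(1)}_{j_1}\cdots A^{(n)}_{j_n}\big]|j_1\dots j_n\rangle,\qquad (A^{(s)}_j)_{\alpha\beta}=\langle\alpha,j|U_s|\beta,0\rangle ,$$
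with independent Haar unitaries $U_s\in U(Dd)$. Throughout, $d=2^t\ge2$ is fixed, $n$ runs through any infinite set of integers, and $D=D_n\to\infty$. We write $a\ll b$ for $a/b\to0$, and $d^{n/2r}$ for $d^{n/(2r)}$.

Observables $O=O_n$ are deterministic, Hermitian, traceless and nonzero. Put
$$X(O)=\langle\psi|O|\psi\rangle,\qquad C(O)=\frac{X(O)}{\langle\psi|\psi\rangle},\qquad\sigma(O)^2=\mathbb E X(O)^2 .$$
As in Ref. [5], $O$ is *delocalized* if $\|O\|_\infty/\|O\|_F\to0$. A law $\mu$ is *attainable* if $C(O)/\sigma(O)$ converges to $\mu$ for some delocalized sequence.

*Limit laws for delocalized observables.—* Consider real multilinear polynomials in finitely many independent standard Gaussians,
$$f(g)=\sum_{M\ne\emptyset}f_M\prod_{v\in M}g_v,\qquad\sum_Mf_M^2=1 .$$
The *interaction graph* of $f$ joins two variables if they share a monomial. Its circular chromatic number $\chi_c(f)$ [9] is the least circumference, at least $1$, of a circle on which the variables can be placed with adjacent ones at distance at least $1$. For $r>1$, let $\mathfrak L_r$ be the weak closure of the laws of all such $f(g)$ with $\chi_c(f)<r$.

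**Theorem 1.**

1. If $D\ll d^{n/2\chi_c(f)}$, the law of $f(g)$ is attained by traceless diagonal observables with entries $\pm1$.
2. If $r>1$ and $D\gg d^{n/2r}$, every attainable law belongs to $\mathfrak L_r$.

In particular, if $r>1$ and $1\ll D/d^{n/2r}=e^{o(n)}$, the attainable laws are exactly $\mathfrak L_r$.

The observables in part 1 are balanced binary classifiers of a computational-basis measurement. They have the spectrum of a Pauli string. Part 2 assumes nothing about locality, product structure or the number of Pauli terms.

*A threshold at every rational.—* For a law $\mu$, let $t_\pm=\sup\{t\ge0:\int e^{\pm tx}d\mu<\infty\}$. We say that $\mu$ has *exponential tails* if both numbers are positive and at least one is finite. In that case put
$$\operatorname{asym}(\mu)=\max(t_+/t_-,\;t_-/t_+)\in[1,\infty].$$
For rational $r=p/a\ge2$, the circular clique $K_{p/a}$ joins points of $\mathbb Z_p$ at cyclic distance at least $a$. Let $\vartheta_r$ be the Lovász number [10] of its complement. Ref. [11] gives a closed formula for it.

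**Theorem 2.** Let $r=p/a\ge2$ be rational.

1. Every $\mu\in\mathfrak L_r$ with exponential tails satisfies $\operatorname{asym}(\mu)<\vartheta_r-1$.
2. There is a circulant quadratic form $f_r$ in $p$ variables, with $\chi_c(f_r)\le r$, whose law $\mu_r$ satisfies $\operatorname{asym}(\mu_r)=\vartheta_r-1$.

Thus $\mu_r$ is attainable if $D\ll d^{n/2r}$, and is not attainable if $D\gg d^{n/2r}$.

**Corollary.** Every centered law of variance at most one is attainable if and only if $\log D=o(n)$. The centered Porter–Thomas (exponential) law alone already requires $\log D=o(n)$.

*Proof of Theorems 1 and 2.—* We outline the argument, which is given in full in the Supplemental Material. A gap of $\ell$ unobserved sites can carry a fluctuation, at variance cost $d^{-\ell}$, or be cut, at cost of order $D^{-2}$. Cutting several gaps splits the output into a product of variables attached to arcs of the ring. We show that these variables can be replaced by independent Gaussians, although there are exponentially many of them.

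If $D\gg d^{n/2r}$, only gaps longer than $n/r$ are cut. The positions of the arcs then form a circular coloring of the resulting polynomial. Conversely, a circular coloring tells us where to place single-site operators to realize a given polynomial. Theorem 2 follows from a strict form of the Hoffman–Lovász eigenvalue bound [10,12], applied to a matrix whose extreme eigenvalues are the reciprocal tail rates.

*Observables and Gaussianity.—* Above the largest threshold, the same method gives an exact criterion.

**Theorem 3.** Suppose that $D\gg d^{n/4}$, or that $D\gg n$ and every Pauli string in $O$ has full support. Then $C(O)/\sigma(O)\to\mathcal N(0,1)$ if and only if
$$\|O\|_\infty\ll d^n\sigma(O).$$
Delocalized observables satisfy this condition. Any fixed finite family satisfying it is asymptotically jointly Gaussian, provided its correlation matrix converges.

The second case removes both the anticommutation assumption and the bound on the number of strings from the global GP limit of Ref. [5]. The first case cannot be extended to $D\ll d^{n/4}$, by Theorem 2 with $r=2$.

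*Discussion.—* At polynomially growing bond dimension, even a perfectly flat spectrum places no restriction on the limiting shape of the output distribution. A Gaussian prior must then be justified by the spatial structure of the observable. At exponential bond dimension, the ring geometry restricts the output through circular coloring. We have not classified the critical windows $D\asymp d^{n/2r}$, and we do not treat growing $d$ or other network geometries.

---

# Supplemental Material

## SI. Preliminaries and Proof Strategy

### A. Standard tools

Put $N=Dd$, and let $|\pi|$ be the transposition length of a permutation. In the Weingarten formula on $k$ replicas [13], permutations $\pi$ and $\tau$ join the row and column indices with weight $\mathrm{Wg}(\pi^{-1}\tau)$, where
$$\mathrm{Wg}(\pi)=N^{-k-|\pi|}\big[\mathrm{Moeb}(\pi)+O_k(N^{-2})\big].\tag{S1}$$
On a product of $j\ge0$ disjoint transpositions, $\mathrm{Moeb}=(-1)^j$.

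From Ref. [14] we use the product formula for Wiener chaos and two further facts:

- At bounded degree, all $L^p$ norms with $1\le p<\infty$ are equivalent (hypercontractivity).
- If the highest nonzero chaos component of $F$ has order $k\ge1$, then $\mathbb P(|F|>x)\ge e^{-\kappa x^{2/k}}$ for some $\kappa$ and all large $x$ (Theorem 6.12).

A closed tensor network without self-loops is bounded by the product of the Frobenius norms of its tensors. This follows by merging tensors in pairs and applying Cauchy–Schwarz.

Finally, $\chi_c$ is monotone under graph homomorphisms and is at least the clique number. In particular $\deg f\le\chi_c(f)$.

### B. Orthogonal expansion of the output

Choose an orthonormal Hermitian basis $b_\alpha$ of the $D\times D$ matrices, with $b_0=\mathbb 1/\sqrt D$. For a one-site Pauli operator $Q$, let
$$T_s(Q)_{\alpha\beta}=\operatorname{tr}\big[(b_\alpha\otimes Q)\,U_s(b_\beta\otimes|0\rangle\langle0|)U_s^\dagger\big].$$
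For a Pauli string $P$ we have $X(P)=\operatorname{tr}\prod_sT_s(P_s)$. The mean of $T_s(Q)_{\alpha\beta}$ is $\delta_{Q,\mathbb 1}\delta_{\alpha0}\delta_{\beta0}$. Let $\tilde T_s=T_s-\mathbb ET_s$. By Schur orthogonality in the adjoint representation, entries with different $(Q,\alpha,\beta)$ are uncorrelated, and
$$\mathbb E\,\tilde T_s(Q)_{\alpha\beta}^2=\frac d{N^2-1}\,(1-\delta_{\alpha0}\delta_{Q,\mathbb 1})\,(1-\delta_{\beta0}/d).\tag{S2}$$

Write the Hoeffding decomposition $X=\sum_{S\subseteq\mathbb Z_n}X_S$, where $X_S$ uses $\tilde T_s$ on $S$ and $\mathbb ET_s$ elsewhere.

A proper nonempty $S$ consists of $c(S)$ maximal *arcs*, separated by *gaps*. We say that $P$ *fits* $S$ if $P$ is the identity off $S$ and is not the identity at the first site of any arc. By convention, the full ring has $c(\mathbb Z_n)=0$ and every $P$ fits it.

Equation (S2) shows that $X_S(P)=0$ unless $P$ fits $S$. If it fits and $S$ is proper and nonempty, then
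$$X_S(P)=\prod_{\text{arcs }I\text{ of }S}\eta\,d^{-|I|/2}\,y_{I,P|_I},\qquad\eta=\frac{\sqrt{1-1/d}}D,\tag{S3}$$
where $y_{I,P|_I}=\eta^{-1}d^{|I|/2}\big[\prod_{s\in I}\tilde T_s(P_s)\big]_{00}$.

The variables $X_S(P)$ are pairwise orthogonal. Summing (S2) over bond indices expresses $w_S(P)=\mathbb EX_S(P)^2$ as a product over the sites of $S$. The first site of an arc contributes $\lambda_*$. Every other site contributes $\lambda_0$ if $P_s=\mathbb 1$ and $\lambda_1$ otherwise, where
$$\lambda_*=\frac{d-1}{N^2-1},\qquad\lambda_0=\frac{d(D^2-1)}{N^2-1},\qquad\lambda_1=\frac{dD^2-1}{N^2-1}.\tag{S4}$$
These satisfy $(1-D^{-2})/d\le\lambda_0\le\lambda_1\le1/d$ and $\lambda_*/\lambda_1\le D^{-2}$. For $D^2\gg n$ we therefore have, uniformly over fitting pairs and observables,
$$w_S(P)=(1+o(1))\,\eta^{2c(S)}d^{-|S|},\qquad\sigma(O)\ge(1-o(1))\,d^{-n}\|O\|_F .\tag{S5}$$

Also $\langle\psi|\psi\rangle=1+X_{\mathbb Z_n}(\mathbb 1)$ has variance $\lambda_0^n\le d^{-n}$, recovering the concentration of Ref. [4]. Hence $C(O)/\sigma$ and $X(O)/\sigma$ have the same limits, and we work with $X$.

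**Lemma 1 (Short gaps are negligible).** Let $r>1$ and $D\gg d^{n/2r}$. For every $O$, the sets $S$ with a gap of length at most $n/r$ contribute $O(d^{n/r}/D^2)\,\sigma(O)^2$ to the variance.

*Proof.* By orthogonality it suffices to treat one string $P\neq\mathbb 1$. In each such $S$ that $P$ fits, fill one gap of length $\ell\le n/r$ to obtain $S'$. Then $P$ fits $S'$, and for large $n$,
$$\frac{w_S(P)}{w_{S'}(P)}=\frac{\lambda_*}{\lambda_1\lambda_0^\ell}\le\frac{2d^\ell}{D^2}.$$
The filled gap is a block of $\ell$ identity sites followed by a nonidentity site. Distinct such blocks are disjoint, so at most $n/\ell$ sets $S$ give the same pair $(S',\ell)$. The relative contribution is at most $2nD^{-2}\sum_{\ell\le n/r}d^\ell/\ell=O(d^{n/r}/D^2)$. ∎

## SII. Statement of the Invariance Principle

Let $g_{I,P|_I}$ be independent standard real Gaussians. Let $\xi\in\mathbb C^{d^n}$ be an independent standard complex Gaussian vector. For $O=\sum_Po_PP$, define
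$$\Xi_r(O)=d^{-n}\langle\xi|O|\xi\rangle+\sum_Po_P\sum_S\ \prod_{\text{arcs }I\text{ of }S}\eta\,d^{-|I|/2}g_{I,P|_I}.\tag{S6}$$
The inner sum runs over proper nonempty $S$ that $P$ fits and whose gaps are all longer than $n/r$.

**Theorem S1.** Let $r>1$ and $D\gg d^{n/2r}$. For every sequence of observables, delocalized or not, the bounded-Lipschitz distance between the laws of $X(O)/\sigma(O)$ and $\Xi_r(O)/\sigma(O)$ tends to zero. The variance of the latter tends to one.

We first compare moments in Sec. SIII. Moments need not determine the law of a Gaussian polynomial of degree three or more, so Sec. SIV supplies a separate passage to distributions.

## SIII. The $k$th-Order Moments of Arbitrary Observables

For nonempty $S$, let $B$ be a real combination of Pauli strings on $S$ that fit $S$. Put
$$Y_S(B)=\eta^{-c(S)}d^{|S|}X_S(B\otimes\mathbb 1).$$
If $S$ is proper, this is a polynomial in $y$ whose squared coefficients sum to $\|B\|_F^2$. Replacing $y$ by $g$ gives
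$$Y'_S(B)=\operatorname{tr}\Big[B\bigotimes_I\mathsf G_I\Big],\qquad \mathsf G_I=d^{-|I|/2}\sum_Pg_{I,P}P .$$
The sum runs over all Pauli strings on $I$, so $\mathbb E\,\mathsf G_I\otimes \mathsf G_I$ is the swap operator. For the full ring, put $Y'_{\mathbb Z_n}(B)=\langle\xi|B|\xi\rangle-\operatorname{tr}B$.

**Lemma 2.** Take $k$ such pairs $(S_i,B_i)$ and let $c=\sum_ic(S_i)$. There is $\kappa=\kappa(k,c,d)$ such that, for $D\ge\kappa n$,
$$\Big|\mathbb E\prod_iY_{S_i}(B_i)-\mathbb E\prod_iY'_{S_i}(B_i)\Big|\le\kappa\,\frac{n^{c+1}}D\prod_i\|B_i\|_F .$$

The proof uses the permutation spin model of Refs. [4,5,15], with centered Weingarten weights as in Ref. [16].

*Proof.* **Exact formula.** Let $J_s=\{i:s\in S_i\}$. At site $s$, replica $i$ carries the centered tensor $A^{(s)}\otimes\bar A^{(s)}-\mathbb E[A^{(s)}\otimes\bar A^{(s)}]$ if $i\in J_s$, and the mean tensor otherwise.

Averaging gives a permutation $\pi_s$ on the left bond and physical indices, and a permutation $\tau_s$ on the right bond indices. A mean tensor is a common fixed point of weight $1/N$. Thus both permutations fix every $i\notin J_s$. Let $F_s$ be their set of common fixed points inside $J_s$. By (S1), $N^k$ times the site weight is
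$$\begin{aligned}W_s&=\sum_{E\subseteq F_s}(-1)^{|E|}N^{|J_s\setminus E|}\,\mathrm{Wg}_{J_s\setminus E}(\pi_s^{-1}\tau_s)\\&=N^{-|\pi_s^{-1}\tau_s|}\big[\mathrm{Moeb}(\pi_s^{-1}\tau_s)\,\mathbf 1_{F_s=\emptyset}+O(N^{-2})\big].\end{aligned}$$
Each bond gives $D^{k-|\tau_s^{-1}\pi_{s+1}|}$, and each pair $(i,s)$ with $s\notin S_i$ gives $d$. Hence
$$\mathbb E\prod_iY_{S_i}(B_i)=\eta^{-c}\sum_{\pi,\tau}\Phi(\pi)\prod_sW_s\,D^{-|\tau_s^{-1}\pi_{s+1}|},\tag{S7}$$
where $\Phi(\pi)$ contracts the operators $B_i$ according to $\pi_s$ at each site.

**Bound at a given cost.** Define the cost of a configuration as
$$L=\sum_s\big(|\pi_s^{-1}\tau_s|+|\tau_s^{-1}\pi_{s+1}|+\mathbf 1_{F_s\ne\emptyset}\big).$$
A self-loop of $\Phi$ at site $s$ requires $F_s\ne\emptyset$ or $\pi_s\ne\tau_s$. There are therefore at most $kL$ self-loops. Each is a partial trace and increases a Frobenius norm by at most $\sqrt d$, so $|\Phi|\le d^{kL/2}\prod_i\|B_i\|_F$.

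A configuration of cost $L$ is specified by $\pi_1$ and at most $L$ transpositions with their positions. There are at most $k!(1+nk^2)^L$ of them. For $L\ge1$ and $D\ge n$, their total contribution to (S7) is at most
$$\eta^{-c}(\kappa'n/D)^L\prod_i\|B_i\|_F ,$$
with $\kappa'=\kappa'(k,d)$. The sum over $L>c$ is within the claimed error.

**Minimal cost.** Assume $\Phi\ne0$. At the first site $s$ of each arc of $S_i$, the partial trace of $B_i$ vanishes, so $\pi_s$ moves $i$. On the gaps, $i$ is fixed. Along the cyclic sequence $\pi_1,\tau_1,\pi_2,\dots$, replica $i$ thus changes between fixed and moved at least $2c(S_i)$ times.

A step $\alpha\to\beta$ changes the status of at most $|\operatorname{supp}\alpha^{-1}\beta|\le2|\alpha^{-1}\beta|$ replicas. Therefore $L\ge c$.

Suppose $L=c$. Then all $F_s$ are empty and replica $i$ changes status exactly $2c(S_i)$ times. Each $\alpha^{-1}\beta$ is a product of disjoint transpositions $(ij)$ whose members both change status. If, say, $\alpha(i)=i$, then $\beta(j)=i$. Hence $\alpha(j)=j$ and $\beta(i)=j$. So every step only creates or removes 2-cycles and leaves the other cycles unchanged.

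It follows that the replicas with $S_i=\mathbb Z_n$ form a derangement that is constant around the ring. For every other replica, each arc $I=[s_1,s_2]$ carries a single run of moved positions. The run starts at $\pi_{s_1}$. Since $F_{s_2}=\emptyset$, it ends at $\pi_{s_2}$ or at $\tau_{s_2}$. During the run the replica has one fixed partner, which has the same run and hence the same arc.

Conversely, every such derangement, pairing of equal arcs and choice of endings has cost $c$. The value of $\Phi$ does not depend on the endings. Summing over the two endings gives each pair the leading weight $D^{-1}(D^{-1}-N^{-1})=\eta^2$, and these weights cancel $\eta^{-c}$.

There are boundedly many such terms, each with relative error $O(n/D^2)$. What remains is the sum of $\Phi$ over derangements and pairings. This is Wick's formula for $\mathbb E\prod_iY'_{S_i}(B_i)$. ∎

## SIV. From Moments to Distributions

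### A. Gaussian coordinates

Fix a free ultrafilter $\omega$. Let $\mathcal W_j$ be the Hilbert space of $L^2$-bounded sequences in the $j$th Wiener chaos, with inner product $\lim_\omega\mathbb EF_nF_n'$ and null sequences identified with zero. Finitely many elements have a joint law, namely the $\omega$-limit of their laws. By hypercontractivity, moments pass to this limit, and multiplication is continuous at bounded degree.

The Wick product $\diamond:\mathcal W_i\times\mathcal W_j\to\mathcal W_{i+j}$ acts on Hermite monomials by $H_\alpha\diamond H_\beta=H_{\alpha+\beta}$. For $j\ge1$, let $\mathcal P_j\subseteq\mathcal W_j$ be the orthogonal complement of all $\mathcal W_i\diamond\mathcal W_{j-i}$ with $0<i<j$. Put $\mathcal P=\bigoplus_j\mathcal P_j$.

The next lemma is Jones's ultraproduct form [18] of the structure theory of Herry, Malicet and Poly [17]. We include a short proof.

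**Lemma 3 ([17,18]).** The family $\mathcal P$ is centered and jointly Gaussian. For $G_i\in\mathcal P$, the element $G_1\diamond\dots\diamond G_k$ is the usual Wick polynomial of these Gaussians. Such products of total degree $j$ span a dense subspace of $\mathcal W_j$.

*Proof.* Density follows by induction on $j$. For $G\in\mathcal P_j$, every proper flattening of the coefficient tensor has operator norm tending to zero along $\omega$, as one sees by testing against its top singular vectors. A contraction between two such tensors is therefore negligible unless it uses all legs of both. The product formula gives
$$G\cdot(G_1\diamond\dots\diamond G_k)=G\diamond G_1\diamond\dots\diamond G_k+\sum_i\langle G,G_i\rangle\mathop{\diamond}_{l\ne i}G_l .$$
This is the recursion for Wick polynomials. Nonempty Wick products have mean zero, so it also yields the Gaussian pairing formula for all moments. ∎

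Every centered $F$ of bounded degree therefore has a chaos decomposition $F=\sum_{k\ge1}F^{[k]}$ over the Gaussian family $\mathcal P$, where $k$ counts the factors. The Wick product adds these orders.

### B. Proof of Theorem S1

The variance statement follows from Lemma 1 and (S5). Let $q=\lceil r\rceil$. Call the monomials in (S3) with $c(S)\le q$ *admissible*. Deleting a factor preserves admissibility. A sequence of polynomials is admissible if it uses only these monomials and its coefficient vectors are bounded in $\ell^2$.

Put $\tilde R=X_{\mathbb Z_n}(O)/\sigma$ and $R=d^{-n}\langle\xi|O|\xi\rangle/\sigma$. By Lemma 1, there is an admissible $h$ with
$$X(O)/\sigma=\tilde R+h(y)+o_{L^2}(1),\qquad\Xi_r(O)/\sigma=R+h(g).$$
There are $O(n^{2q})$ relevant sets $S$, and $D$ is exponentially large. Lemma 2 therefore gives:

**(M)** Every joint moment of $\tilde R$ and finitely many admissible polynomials in $y$ differs by $o(1)$ from the corresponding moment for $R$ and $g$.

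The key step is to build the Gaussian coordinates of $h(g)$ from admissible polynomials, so that (M) applies to them. We use four subspaces:

- $\mathcal A_j\subseteq\mathcal W_j$ consists of the admissible elements of degree $j$.
- $\mathcal B_j$ is the closed span of the constants and of ordinary products of admissible elements with total degree at most $j$.
- $\mathcal P'_j=\mathcal P_j\cap\mathcal B_j$.
- $\mathcal S_j$ is the closed span of Wick products of elements of the spaces $\mathcal P'_i$, with total degree $j$.

Since $\mathcal B_i\mathcal B_j\subseteq\mathcal B_{i+j}$, Lemma 3 gives $\mathcal S_j\subseteq\mathcal B_j$.

We claim that $\mathcal A_j\subseteq\mathcal S_j$. This is clear for $j=1$. For the induction step, take $F\in\mathcal A_j$ and $G\in\mathcal P_i\ominus\mathcal P'_i$ with $i<j$. Then $G$ is orthogonal to $\mathcal S_i\supseteq\mathcal A_i$, so it has a representative with no admissible Hermite component. Because admissibility survives deleting factors, the same holds for $G\diamond u$ for every $u\in\mathcal W_{j-i}$. Thus $F\perp G\diamond u$.

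By Lemma 3, this forces $F-F^{[1]}\in\mathcal S_j\subseteq\mathcal B_j$. Since also $F\in\mathcal B_j$, we get $F^{[1]}\in\mathcal P'_j$. This proves the claim.

Now let $F$ be the class of $h(g)$ and fix $\varepsilon>0$. By the claim, there are a finite vector $G$ of elements of the $\mathcal P'_i$ and a polynomial $\Psi$ with $\|F-\Psi(G)\|_2<\varepsilon$. Moreover, $G$ is the $L^2$ limit of vectors $u^{(l)}$ whose entries are polynomials in admissible elements, of total degree at most $q$.

Evaluate $u^{(l)}$ on $y$ and take the $\omega$-limit law of $(\tilde R,h(y),u^{(l)}(y))$. Then let $l\to\infty$ along a weakly convergent subsequence. By (M) and hypercontractivity, the resulting vector $(\tilde R,\tilde F,\tilde G)$ has the same joint moments as $(R,F,G)$.

If $o_j$ are the eigenvalues of $O$, then
$$R\overset{\rm law}=\sum_j\epsilon_j(|\xi_j|^2-1),\qquad\epsilon_j=\frac{o_j}{d^n\sigma},\qquad\sum_j\epsilon_j^2\le1+o(1).\tag{S8}$$
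Thus $(R,G)$ has an exponential moment and is determined by its moments. Hence $(\tilde R,\tilde G)$ has the same law as $(R,G)$. Equality of moments also gives $\|\tilde F-\Psi(\tilde G)\|_2<\varepsilon$.

The laws of $\tilde R+\tilde F$ and $R+F$ are therefore within Wasserstein distance $2\varepsilon$. Since $\varepsilon$ and $\omega$ were arbitrary and both sequences are tight, the theorem follows. ∎

## SV. Gaussian and Non-Gaussian Regimes

### A. The obstruction: Theorem 1, part 2

Place each variable $g_{I,P|_I}$ at the first site of $I$. Two variables in one monomial of (S6) are separated by a gap in both directions around the ring, so their cyclic distance exceeds $n/r$. The interaction graph is finite, so its circular chromatic number is strictly below $r$.

If $O$ is delocalized, (S5) gives $\max_j|\epsilon_j|\to0$ in (S8). By Lyapunov's theorem, $R$ can be replaced by an independent Gaussian of the same variance. This only adds an isolated vertex. The total variance tends to one, so every limit lies in $\mathfrak L_r$. ∎

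### B. The Gaussian criterion: Theorem 3

For $r=2$, only sets with one arc occur in (S6). So $\Xi_2/\sigma$ is $R$ plus an independent Gaussian.

For fully supported strings, $X=X_{\mathbb Z_n}$. Lemma 2 with $c=0$ matches its standardized moments to those of $R$ up to $O(n/D)$. All subsequential limits of $R$ are determined by their moments.

In both cases, $\max_j|\epsilon_j|\to0$ is sufficient by Lyapunov's theorem. It is necessary because the comparison variable has bounded moments and fourth cumulant $6\sum_j\epsilon_j^4$.

For a finite family, any combination $O=\sum_ia_iO_i/\sigma(O_i)$ satisfies $d^{-n}\|O\|_\infty\to0$. Either its variance tends to zero or it meets the criterion. The Cramér–Wold theorem completes the proof. ∎

### C. The construction: Theorem 1, part 1

Let $f$ have variables $1,\dots,m$, degree $q$ and $\chi=\chi_c(f)\ge q$.

**Placing the variables.** Choose $\theta_v\in\mathbb R/\mathbb Z$ with adjacent variables at distance at least $1/\chi$. Set $x_v=\lfloor n\theta_v\rfloor+v\ell_n\in\mathbb Z_n$. Here $\ell_n=o(n)$ tends to infinity slowly enough that $h_n=n/\chi-m\ell_n-1$ satisfies $D^2d^{-h_n}\to0$. All mutual distances then diverge, and adjacent variables are at least $h_n$ apart.

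Fix a nonidentity diagonal one-site Pauli operator $Z$. For each monomial $M$ of $f$, let $P_M=\prod_{v\in M}Z_{x_v}$.

**Factorization.** The sites of $P_M$ divide the ring into stretches $[x,x')$, each of length $L\ge h_n$. The string fits $S$ exactly when $S$ meets each stretch in an initial segment, of some length $j\in[1,L]$. By (S4), $w_S(P_M)$ is a product over stretches. The factor is $\lambda_*\lambda_0^{j-1}$ if $j<L$, and $\lambda_1\lambda_0^{L-1}\le d^{-L}$ if $j=L$.

Multiply each factor by $dD^2$ and fix a cutoff $j_0$. The terms with $j\le j_0$ sum to $1-d^{-j_0}+o(1)$. The others sum to at most $d^{-j_0}+o(1)$. Hence $(\sqrt dD)^{|M|}X(P_M)$ has variance tending to one. Up to a squared $L^2$ error $O(d^{-j_0})+o(1)$, it equals $\prod_{v\in M}\Gamma_v$, where
$$\Gamma_v=\sqrt dD\,\eta\sum_{j=1}^{j_0}d^{-j/2}\,y_{[x_v,x_v+j),\,Z\otimes\mathbb 1^{\otimes(j-1)}} .$$

For large $n$ the $\Gamma_v$ are independent, and their common law depends only on $D$, $d$ and $j_0$. Lemma 2 on a ring of $j_0+1$ sites shows that this law tends to $\mathcal N(0,1-d^{-j_0})$, however slowly $D$ grows. Letting $j_0\to\infty$, we find that
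$$O_0=\frac1{\sum_M|f_M|}\sum_Mf_M\,(\sqrt dD)^{|M|-q}P_M$$
satisfies $X(O_0)/\sigma(O_0)\to f(g)$ in law, with $\sigma(O_0)\asymp D^{-q}$. It is diagonal and traceless, with entries in $[-1,1]$.

**Flattening the spectrum.** For a computational-basis amplitude $\psi_x$, diagonalizing the two-replica transfer matrix gives (see also Ref. [6])
$$\mathbb E|\psi_x|^4=\sum_\pm\Big[\frac{D(D\pm1)}{N(N\pm1)}\Big]^n\le2d^{-2n}e^{n/D}=:\beta^2 .$$
Round the entries of $O_0$ independently to $\pm1$, preserving their means, and call the result $O_1$. Averaged over the rounding, $\|X(O_1-O_0)\|_2^2\le d^n\beta^2$ and $(\operatorname{tr}O_1)^2\le d^n$. Fix a rounding for which both quantities are at most twice these bounds.

Flip $|\operatorname{tr}O_1|/2$ signs to obtain a traceless $O$. Each flip changes $X$ by at most $2\beta$ in $L^2$, so
$$\|X(O-O_0)\|_2\le4d^{-n/2}e^{n/(2D)}=o(D^{-q}).$$
For $D\ge n$, the last step uses $D^q\le D^\chi\ll d^{n/2}$. For $D<n$, it uses $D^q\le n^q$ and $n/D=o(n)$. Thus $O$ has the same standardized limit as $O_0$. It is delocalized because $\|O\|_\infty/\|O\|_F=d^{-n/2}$. This proves part 1.

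A diagonal argument shows that the laws attained by such $\pm1$ observables form a weakly closed set. If $D=d^{n/2r}e^{o(n)}$, part 1 applies to every $f$ with $\chi_c(f)<r$. Together with part 2, this gives the last assertion of Theorem 1. ∎

## SVI. Thresholds at Rational Exponents

### A. A strict eigenvalue bound

Fix $r=p/a\ge2$ and write $\vartheta=\vartheta_r$. Let $|x|$ denote cyclic distance from $0$ in $\mathbb Z_p$, and put $\hat\nu(k)=\sum_x\nu(x)e^{2\pi ikx/p}$. The Lovász number is given by the linear program [11, Proposition 3.1]
$$\vartheta-1=\max\big\{\hat\nu(0):\ \nu\text{ real and even},\ \nu(x)=0\text{ for }|x|<a,\ \hat\nu\ge-1\big\}.\tag{S9}$$
Taking $\nu=(\delta_a+\delta_{-a})/2$ shows that $\vartheta\ge2$.

Linear programming duality supplies multipliers $m_k=m_{-k}\ge0$, for $k\ne0$, with sum $\vartheta-1$. They satisfy $1+\sum_{k\ne0}m_ke^{2\pi ikx/p}=0$ for $|x|\ge a$. Put $c_0=1/\vartheta$ and $c_k=m_k/\vartheta$. Then $(c_k)$ is a probability vector, and $\phi(x)=\sum_kc_ke^{2\pi ikx/p}$ is real and even, with
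$$\phi(x)=0\quad(|x|\ge a),\qquad\phi(1)<1.\tag{S10}$$

**Lemma 4.** Let $B_n$ be real symmetric matrices with zero diagonal and bounded Frobenius norm. Suppose that their support graphs have $\chi_c<r$. If $\lambda_{\max}(B_n)\to b_+>0$ and $\lambda_{\min}(B_n)\to-b_-$, then
$$b_+<(\vartheta-1)\,b_- .$$

The weak inequality is the Hoffman–Lovász bound. To keep it strict in the limit, we use the acyclicity of tight edges, an idea due to Guichard [19].

*Proof.* Drop the index $n$. Place the vertices at points $t_u\in\mathbb R/p\mathbb Z$ with adjacent ones at distance greater than $a$. Let $x_u=\lfloor t_u\rfloor\in\mathbb Z_p$. On every edge, $|x_u-x_v|\ge a$.

If an edge has $x_u-x_v=a$, the fractional part of $t_u$ must exceed that of $t_v$. The matrix $V_{uv}=B_{uv}\mathbf 1_{x_u-x_v=a}$ is therefore strictly lower triangular when the vertices are ordered by fractional part.

With $\Omega=\operatorname{diag}(e^{2\pi ix_u/p})$, comparing entries and using (S10) gives
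$$\sum_kc_k\Omega^kB\Omega^{-k}=0,\qquad\sum_kc_ke^{-2\pi ik/p}\Omega^kB\Omega^{-k}=\phi(a-1)V.\tag{S11}$$
Let $z$ be a unit top eigenvector of $B$. The first identity yields
$$0\le\sum_{k\ne0}c_k\langle\Omega^{-k}z,(B-\lambda_{\min})\Omega^{-k}z\rangle=c_0\big[(\vartheta-1)|\lambda_{\min}|-\lambda_{\max}\big].\tag{S12}$$
This proves the weak inequality.

Suppose that equality holds in the limit. Then $b_->0$, and $\Omega^kB\Omega^{-k}z=-b_-z+o(1)$ whenever $k\ne0$ and $c_k>0$. The second identity in (S11) becomes
$$\phi(a-1)Vz=b_-\,(1-\phi(1))\,z+o(1).$$
Thus $Vz=\zeta z+o(1)$ for a constant $\zeta\ne0$, and $\|V^mz\|\to|\zeta|^m$ for each fixed $m$.

Let $\rho_u$ be the norm of row $u$ of $V$. Strict triangularity gives $|(Vw)_u|^2\le\rho_u^2\sum_{v<u}|w_v|^2$ for every $w$. Iterating gives the standard nilpotent estimate [20]
$$\|V^mz\|^2\le\sum_{u_1<\dots<u_m}\rho_{u_1}^2\cdots\rho_{u_m}^2\le\frac{\|B\|_F^{2m}}{m!}.$$
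For large fixed $m$, this contradicts $\zeta\ne0$. ∎

### B. Proof of Theorem 2

Let $f_n(g)\to\mu$ with $\chi_c(f_n)<r$, and suppose that $\mu$ has exponential tails. The degrees are at most $q=\lceil r\rceil$, but the $f_n$ need not be quadratic. Let $F\in\mathcal W_1\oplus\dots\oplus\mathcal W_q$ be their class.

By Lemma 3 and the tail bound in Sec. SI A, $F^{[k]}=0$ for $k\ge3$. Diagonalizing the second-order part gives
$$F=G_0+\sum_{i\ge1}\gamma_i(G_i^2-1),$$
where all $G_i$ lie in $\mathcal P$ and those with $i\ge1$ are orthonormal. The expectation $\mathbb Ee^{tF}$ is finite exactly when $2t\gamma_i<1$ for all $i$. Hence $t_\pm=1/b_\pm$, where $b_\pm=2\max(0,\sup_i\pm\gamma_i)$.

For $u\in\mathcal W_1\oplus\dots\oplus\mathcal W_q$, the only part of $u\diamond u$ of order at most two is $u^{[1]}\diamond u^{[1]}$. Therefore
$$\langle F,u\diamond u\rangle=2\sum_i\gamma_i\langle u,G_i\rangle^2 .$$
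On the unit ball, this form has supremum $b_+$ and infimum $-b_-$.

Before the limit, the same form is $u\mapsto\mathbb E[f_n\,(u\diamond u)]$. In the Hermite basis, its only nonzero entries are
$$(B_n)_{M,M'}=(f_n)_{M\cup M'}\qquad(M,M'\text{ disjoint and nonempty}).$$
The extreme eigenvalues of $B_n$ thus tend to $b_+$ and $-b_-$ along $\omega$, and hence along a subsequence.

The diagonal of $B_n$ vanishes and $\|B_n\|_F^2\le2^q$. The map $M\mapsto\min M$ is a homomorphism from its support graph to the interaction graph of $f_n$. Applying Lemma 4 to $B_n$ and $-B_n$ shows that $b_+$ and $b_-$ are both positive and that $\operatorname{asym}(\mu)<\vartheta-1$. This proves part 1.

For part 2, take an optimizer $\nu$ of (S9), and let $f_r$ be
$$\sum_{x,x'\in\mathbb Z_p}\nu(x-x')\,g_xg_{x'}$$
scaled to unit variance. It is multilinear, and its interaction graph is contained in $K_{p/a}$. The eigenvalues of the matrix $\nu(x-x')$ are the numbers $\hat\nu(k)$.

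The smallest eigenvalue is $-1$, since otherwise $\nu$ could be scaled up. The largest is at least $\hat\nu(0)=\vartheta-1$. Inequality (S12) uses only the condition $|x_u-x_v|\ge a$, so the largest is also at most $\vartheta-1$. Hence $\operatorname{asym}(\mu_r)=\vartheta-1$. The threshold statement now follows from Theorem 1. ∎

### C. Proof of the Corollary

Suppose that $\log D=o(n)$. Theorem 1 then applies to every $f$, so it suffices to show that these laws are dense.

A centered law of variance at most one is a weak limit of centered laws of variance one, obtained by adding a small symmetric mass far from the origin. Each of the latter is the law of a function in $L^2$ of one Gaussian. Approximate that function by a finite combination of Hermite polynomials $H_j$ with $j\ge1$. Finally, $H_j\big(m^{-1/2}\sum_{i\le m}g_i\big)$ differs from its projection onto multilinear polynomials by $O(m^{-1/2})$ in $L^2$. This proves density.

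Conversely, suppose that $\log D\ne o(n)$. Then $D\gg d^{n/2r}$ along a subsequence, for some integer $r\ge2$. The centered exponential law has $t_+=1$ and $t_-=\infty$, so its asymmetry is infinite. By Theorem 2 it lies outside $\mathfrak L_r$, and by Theorem 1 it is not attainable. ∎
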